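# Spontaneous Orientation Bias in the Linear Theory of Inhibition-Dominated Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly wired networks are a standard model of orientation selectivity in cortices without an orientation map. Neither their wiring nor their input favors any orientation, so their output is expected to represent all orientations equally. Here we determine when this is true in the linearized theory of a dense, inhibition-dominated network of $N$ neurons. For Gaussian weights, the population response is asymptotically isotropic if and only if the radius $\rho$ of the bulk spectrum satisfies $\sqrt N(1-\rho)\to+\infty$. In the window $\rho=1+O(N^{-1/2})$ and beyond it, each network over-represents two orthogonal orientations. The strength of this bias remains random, and we obtain its limiting distribution in closed form from an exact finite-size formula. The same laws hold for binary synapses obeying Dale's principle, with fixed in-degrees and self-connections allowed, provided $|\rho-1|\le N^{-1/2+o(1)}$. These statements concern the stationary solution, whether or not it is stable. The effect reaches into the stable regime: a purely inhibitory Gaussian network can be stable with high probability while its bias decays only as $(\log N)^{-1/2}$.

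## 1 Introduction

Neurons in the primary visual cortex have preferred orientations, and these need not be evenly distributed. In the cat, for example, more cells prefer horizontal and vertical stimuli than oblique ones [1]. Such a bias is naturally attributed to an asymmetry of the input or of the wiring.

Selectivity itself does not require structured wiring [2, 3]. Sadeh, Cardanobile and Rotter [3] showed that a random network with dominant inhibition suppresses the untuned part of its input and transmits the tuned part. They represented each cosine tuning curve by a two-dimensional Tuning Vector, which the linearized network mixes with those of the other neurons. From the Central Limit Theorem they inferred that the recurrent contribution is Gaussian, with an isotropic covariance across the population, also under strong recurrence (their Sect. 5.3.3). This description was later extended to other random topologies [4].

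The argument treats one neuron at a time. Yet all neurons mix the same inputs, and near an instability their responses occupy a small fraction of the available dimensions [5, 6]. Cortical networks may operate close to such an instability [7]. Isotropy for each neuron, on average over inputs, then need not imply isotropy across the neurons of one network.

Here we ask whether a single random network represents all orientations equally. We first solve the problem for Gaussian weights with the means and covariances of the connectivity in [3]. We locate the loss of isotropy, and compute the distribution of the bias and the shape of the resulting histogram of preferred orientations. We then show that these laws hold near the transition for binary connectivity with fixed in-degrees. Finally, we show how slowly the bias can decay in a stable Gaussian network.

## 2 Results

### 2.1 Orientation bias of a population

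We write a Tuning Vector as a complex number whose argument is twice the preferred orientation (PO). In the linear theory of [3], the outputs $R_j$ are obtained from the inputs $S_j$, up to a positive factor, by

$$R=(I-W)^{-1}S. \tag{1}$$

The linearized neuronal gain is absorbed into $W$. The inputs have unit length, and their POs are evenly spaced or independent and uniform (Sect. 4.2).

A fraction $f$ of the neurons is excitatory. In the *binary network*, every neuron receives synapses from a fraction $\epsilon$ of each population, with weights $J$ and $-gJ$. In the *Gaussian network*, the rows of $W$ are normal vectors with the same mean and covariance (Sect. 4.1).

We define the bias $\kappa\in[0,1]$ and its axis $\theta_0$ by

$$\kappa\,e^{4i\theta_0}=\frac{\sum_jR_j^2}{\sum_j|R_j|^2}. \tag{2}$$

The two principal second moments of the cloud of Tuning Vectors have ratio $(1+\kappa)/(1-\kappa)$. The bias of the input is of order $N^{-1/2}$ at most.

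The bias of the output is governed by

$$t=\sqrt{N_{\rm eff}}\,(\rho^{-2}-1), \tag{3}$$

where

$$\rho^2=J^2N\epsilon(1-\epsilon)\,[f+g^2(1-f)],\qquad N_{\rm eff}\sim N\,\frac{[f+g^2(1-f)]^2}{f+g^4(1-f)}.$$

The exact definition of $N_{\rm eff}$ is in Sect. 4.1. All limits are taken as $N\to\infty$, with $f,g,\epsilon$ fixed and $\rho$ in a compact subset of $(0,\infty)$.

### 2.2 Three regimes of orientation bias

Let $\phi$ and $\Phi$ denote the standard normal density and distribution function.

**Theorem 1.** *The following hold in the Gaussian network.*

*(a) If $t\to+\infty$, then $\kappa\to0$ in probability. If also $\rho\to1$, then $\mathbb P(t\kappa>r)\to e^{-r^2/2}$ for $r\ge0$.*

*(b) If $t$ has a finite limit, again denoted $t$, then $\mathbb P(\kappa>r)\to H_t(r)$ for $0\le r\le1$. With $a=1+r^2$,*

$$H_t(r)=\sqrt{1-r^2}\left[\frac{\Phi(-t)}{a}+\frac{e^{-r^2t^2/(2a)}}{\sqrt a}\,\Phi\Big(\frac{t}{\sqrt a}\Big)\Big(1-\frac{r^2}{a}\,\frac{t\,\Phi(-t)}{\phi(t)}\Big)\right]. \tag{4}$$

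*(c) If $t\to-\infty$, in particular for fixed $\rho>1$, then $\mathbb P(\kappa>r)\to\sqrt{1-r^2}$ for $0\le r\le1$.*

*(d) In cases (b) and (c), the histogram of output POs follows the random density*

$$\frac1\pi\,\frac{\sqrt{1-\kappa^2}}{1-\kappa\cos4(\theta-\theta_0)},\qquad 0\le\theta<\pi. \tag{5}$$

*That is, the fraction of POs in an interval, minus the integral of (5) over it, tends to zero in probability, uniformly over intervals.*

The histogram (5) has two equal peaks, $90^\circ$ apart, with peak-to-trough ratio $(1+\kappa)/(1-\kappa)$. For independent uniform input POs, the axis $\theta_0$ is uniform by symmetry. Pooling over networks therefore hides the effect.

The two peaks have a simple interpretation. Since $W$ is real, a strongly amplified mode is a real pattern multiplied by one complex amplitude. Its contributions to all neurons lie on one line through the origin, and the two ends of that line encode orthogonal orientations.

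At $\rho=1$, Eq. (4) reduces to

$$H_0(r)=\frac{\sqrt{1-r^2}}{2}\left[\frac1{1+r^2}+\frac1{\sqrt{1+r^2}}\right].$$

The parameters of [3] ($N=12\,500$, $f=0.8$, $g=8$) give $N_{\rm eff}\approx2820$. The following values are evaluations of the limit laws, without finite-size corrections.

| $\rho$ | $t$ | Median $\kappa$ | Median $(1+\kappa)/(1-\kappa)$ |
|---|---|---|---|
| 0.87 | 17 | 0.07 | 1.15 |
| 0.95 | 5.7 | 0.20 | 1.5 |
| 0.98 | 2.2 | 0.43 | 2.5 |
| 1 | 0 | 0.73 | 6.4 |
| well above 1 | $\to-\infty$ | 0.87 | 14 |

### 2.3 An exact law at finite size

Theorem 1 rests on an exactly solvable version of Eq. (1), in which the uniform modes are removed and the inputs are Gaussian.

Let $n\ge2$ and $D=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$, with arbitrary $\sigma_j>0$. Let $Z$ and $\hat S$ be independent standard Gaussian matrices of sizes $n\times n$ and $n\times2$. Put

$$\hat R=(I-ZD)^{-1}\hat S,\qquad T=I+\hat R^\top D^2\hat R,\qquad V=D\hat R\,T^{-1/2},\qquad \Delta=T^{-1}=I-V^\top V.$$

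The $2\times2$ matrix $T$ is the covariance of the total Tuning Vector that an additional readout neuron would receive.

**Theorem 2.** *Let $\Lambda_u=uI+D^{-2}$, and let $\gamma_u$ be the density of an $n\times2$ matrix with independent $\mathcal N(0,\Lambda_u^{-1})$ columns. Then $V$ has density $\int_0^\infty h(u,V)\,\gamma_u(V)\,du$, where*

$$h(u,V)=\frac{\det(\Delta+u\,V^\top\Lambda_u^{-1}V)}{\sqrt{\det\Delta}}\;e^{-u\,\mathrm{tr}\,\Delta/2} \tag{6}$$

*if $\Delta$ is positive definite, and $h=0$ otherwise.*

Given one auxiliary variable $u$, the normalized responses are thus independent Gaussians, reweighted by a function of two $2\times2$ matrices.

### 2.4 Networks with binary synapses and fixed in-degrees

Gaussian weights do not respect Dale's principle. Near the transition, this makes no difference to the limit laws.

**Theorem 3.** *If $|t|\le N^{o(1)}$, all parts of Theorem 1 hold for the binary network. The conclusion $\kappa\to0$ holds whenever $t\to+\infty$, without this restriction. In all these cases $I-W$ is invertible with probability tending to one.*

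### 2.5 Bias in stable networks

We call a network stable if all eigenvalues of $W$ have real part below one. A large random matrix has eigenvalues slightly outside its bulk, so regimes (b) and (c) should not be read as describing stable states. The bias nevertheless becomes large before stability is lost.

**Corollary 4.** *Consider a Gaussian network in either of the following cases:*

*(i) $t=N^{\beta}$ for a fixed $\beta\in(0,1/2)$;*

*(ii) $f=0$ and $t=\sqrt{c\log N}$ for a fixed $c>1/2$.*

*Then the network is stable with probability tending to one, and $\mathbb P(t\kappa>r)\to e^{-r^2/2}$. If instead $f=0$ and $t=\sqrt{c\log N}$ with $0\le c<1/2$, it is unstable with probability tending to one.*

A stable inhibitory network can therefore turn a perfectly even input into an output with bias of order $(\log N)^{-1/2}$.

## 3 Discussion

### 3.1 Range of the isotropic description

The isotropic description of [3] requires $t\gg1$. The example network of that study, with $\rho\approx0.87$, meets this condition. However, recurrent tuning dominates the feedforward input overwhelmingly only when $\rho$ approaches or exceeds one, and this is also where isotropy can fail.

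In the model, a two-peaked histogram of POs is thus no evidence of biased input or feature-specific wiring. The axes vary between realizations, so the mechanism cannot explain a consistent preference for horizontal and vertical.

### 3.2 Comparison with earlier work

Hu and Sompolinsky [5] found the effective dimension $N(1-\rho^2)^2$ for networks with identically distributed weights and fixed $\rho<1$. Near the transition this equals $t^2$ to leading order, which anticipates the order $1/t$ in Theorem 1(a). Feng [6] studies the spectrum of the stationary covariance as the instability is approached. Our main results concern the window in which the bias no longer self-averages.

The closest exact result we know is that of Bousseyroux, Bouchaud and Potters [8]. They computed the law of one diagonal resolvent entry of a complex Gaussian matrix with equal variances, and found the same three regimes. Fyodorov [9] obtained bulk and edge laws for eigenvector overlaps. Orientation bias requires the joint response of a real matrix to two inputs, which Theorem 2 gives for arbitrary column variances. The law in Theorem 1(c) is that of a $2\times2$ Wishart matrix with two degrees of freedom. Such matrices are familiar from the inverses of unshifted random matrices [10].

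Universality of eigenvalue statistics at the non-Hermitian edge is known for independent entries [11], including sparse directed Erdős–Rényi graphs [12]. Those proofs use local laws. Theorem 3 concerns a different observable, allows dependent entries within rows, and needs no local law. It uses Lindeberg's replacement method, with a smooth cutoff in the manner of Tao and Vu [13].

### 3.3 Future studies

We have not proved Theorem 1(c) for binary networks at fixed $\rho>1$, nor the stability statements for binary networks. We also allow self-connections, which the simulations in [3] omit.

All results concern the linearized equation, which presupposes input modulations weak enough to avoid rectification. We report no simulations, and the size of the effect in spiking networks remains to be determined.

## 4 Methods

### 4.1 Network connectivity

Fix $0\le f<1$, $0<\epsilon<1$ and $g>f/(1-f)$. The populations $\alpha\in\{\mathrm E,\mathrm I\}$ have sizes $N_{\rm E}=fN$ and $N_{\rm I}=(1-f)N$, and weights $J_{\rm E}=J>0$ and $J_{\rm I}=-gJ$. If $f=0$, everything referring to E is omitted. We take $N$ such that all counts are integers.

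In the binary network, each neuron independently chooses a uniform subset of $\epsilon N_\alpha$ sources from each population, possibly including itself.

Let $\mathbf 1_\alpha$ be the indicator vector of population $\alpha$, and let $\mathbf 1=\sum_\alpha\mathbf 1_\alpha$. Let $P_\alpha$ be the orthogonal projector onto vectors supported on $\alpha$ with zero sum. Its rank is $n_\alpha=N_\alpha-1$. Each row of $W$ has mean and covariance

$$\mu=\sum_\alpha\epsilon J_\alpha\mathbf 1_\alpha,\qquad \Sigma=\sum_\alpha\sigma_\alpha^2P_\alpha,\qquad \sigma_\alpha^2=J_\alpha^2\,\epsilon(1-\epsilon)\,N_\alpha/n_\alpha.$$

The Gaussian network has independent $\mathcal N(\mu,\Sigma)$ rows. Both networks have the exceptional eigenvalue $\lambda_0=\mu^\top\mathbf 1<0$.

We have $\rho^2=\mathrm{tr}\,\Sigma$. We set $\delta^2=\mathrm{tr}\,\Sigma^2$ and $N_{\rm eff}=\rho^4/\delta^2$. Thus

$$t=(1-\rho^2)/\delta,\qquad \sigma_\alpha^2\asymp N^{-1},\qquad \delta\asymp N^{-1/2}.$$

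### 4.2 Input tuning

The inputs $S_j=e^{2i\theta_j^*}$ are deterministic and satisfy, in each population,

$$\Big|\sum_{j\in\alpha}S_j\Big|+\Big|\sum_{j\in\alpha}S_j^2\Big|=O(\sqrt N). \tag{7}$$

This covers POs that are evenly spaced within each population. Independent uniform POs satisfy (7) in probability. If they are independent of $W$, they are covered by conditioning.

In the proofs, $S$ and $R$ are real $N\times2$ matrices. We multiply both by $\sqrt2$, so that $\sum_{j\in\alpha}S_jS_j^\top=N_\alpha I+O(\sqrt N)$.

### 4.3 Coordinates and conventions

For $z=(z_1,z_2)$ we write a symmetric matrix as

$$(x,z)=\begin{pmatrix}x+z_1&z_2\\ z_2&x-z_1\end{pmatrix}.$$

If it is positive definite, its determinant is $s^2$, where $s=\sqrt{x^2-|z|^2}$, and its *anisotropy* is $|z|/x$. The anisotropy is unchanged by scaling and inversion. The bias $\kappa$ is the anisotropy of $R^\top R$.

We write $|\cdot|$ for Euclidean and Frobenius norms. The symbols $O_P$ and $o_P$ denote bounds in probability, and $\lesssim$ denotes inequality up to a factor $N^{o(1)}$.

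## 5 Theoretical analysis

### 5.1 The exact law

We prove Theorem 2. Put $A=D^{-1}$, $M=A-Z$ and $Y=D\hat R$, so that $MY=\hat S$. Conditioning on $M$ shows that $Y$ has density

$$p(Y)=(2\pi)^{-n}\,\mathbb E\big[(\det M)^2e^{-|MY|^2/2}\big].$$

Let $K=(I+YY^\top)^{-1}=I-VV^\top$. Its determinant is $\det\Delta$. Completing the square in each row of $M$ produces the factor $(\det\Delta)^{n/2}e^{-|AV|^2/2}$ and replaces $M$ by $(AK^{1/2}+Z)K^{1/2}$. Hence

$$p(Y)=(2\pi)^{-n}(\det\Delta)^{n/2+1}e^{-|AV|^2/2}\;\mathbb E\det(AK^{1/2}+Z)^2.$$

Distinct minors of $Z$ are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!$. Expanding in minors and using the Cauchy–Binet formula therefore gives, for any square $B$, the standard identity

$$\mathbb E\det(B+Z)^2=\sum_{k=0}^n(n-k)!\;\mathsf e_k(BB^\top)=\int_0^\infty e^{-u}\det(uI+BB^\top)\,du.$$

Here $\mathsf e_k$ is the sum of the principal minors of order $k$. For $B=AK^{1/2}$,

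$$\det(uI+BB^\top)=\det(\Lambda_u-AVV^\top A)=\det\Lambda_u\,\det(\Delta+uV^\top\Lambda_u^{-1}V).$$

Since $\mathrm{tr}\,\Delta+|V|^2=2$, we also have

$$(2\pi)^{-n}\det\Lambda_u\;e^{-u-|AV|^2/2}=\gamma_u(V)\,e^{-u\,\mathrm{tr}\Delta/2}.$$

It remains to change variables from $Y$ to $V$. With $Q=Y^\top Y$, the measure $dY$ is proportional to $(\det Q)^{(n-3)/2}dQ$ times the uniform measure on the polar frame of $Y$ [14, Sect. 2.1]. The matrices $Y$ and $V$ have the same frame. Moreover $Q=\Delta^{-1}-I$ and $dQ=(\det\Delta)^{-3}d\Delta$. It follows that

$$dY=(\det\Delta)^{-(n+3)/2}\,dV.$$

The remaining power of $\det\Delta$ is $-1/2$, which gives (6). ∎

### 5.2 Limits of the exact law

#### 5.2.1 Reduction to finitely many variables

Let $D$ contain each $\sigma_\alpha$ with multiplicity $n_\alpha$, and regard $h\gamma_u$ as the joint density of $(u,V)$. Define

$$c_\alpha=\frac{\sigma_\alpha^2}{1+u\sigma_\alpha^2},\qquad m(u)=\sum_\alpha n_\alpha c_\alpha,\qquad \delta_u^2=\sum_\alpha n_\alpha c_\alpha^2=-m'(u).$$

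Then $m(0)=\rho^2$ and $\delta_0=\delta$.

For the block $V_\alpha$ of population $\alpha$, write $V_\alpha^\top V_\alpha=c_\alpha(n_\alpha I+\sqrt{n_\alpha}\,\Gamma_\alpha)$. Under $\gamma_u$ the matrices in parentheses are independent Wishart matrices, with densities proportional to $(\det B)^{(n_\alpha-3)/2}e^{-\mathrm{tr}B/2}$.

Taylor expansion shows that the density of $\Gamma_\alpha$ converges locally uniformly to a multiple of $e^{-\mathrm{tr}\,\Gamma_\alpha^2/4}$. The normalizing constants converge by the Central Limit Theorem. In the coordinates $(x,z)$, the limit is the standard normal density on $\mathbb R^3$.

Rotate the pair $(\Gamma_{\rm E},\Gamma_{\rm I})$ into $(\Gamma,\Gamma')$, where $\Gamma=\delta_u^{-1}\sum_\alpha c_\alpha\sqrt{n_\alpha}\,\Gamma_\alpha$. The rotated density has the same limit, uniformly in $u$. For bounded $\Gamma$ and $\Gamma'$,

$$\Delta=(1-m(u))I-\delta_u\Gamma,\qquad V^\top\Lambda_u^{-1}V=\delta_u^2\,\big(I+O(N^{-1/2})\big). \tag{8}$$

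In each regime we now rescale $(u,\Gamma)$ and find the pointwise limit of the joint density. Each limit has total mass one, so Scheffé's lemma gives convergence in total variation. The variable $\Gamma'$ always contributes an independent normal factor, which we omit.

#### 5.2.2 Below the window

Let $t\to+\infty$ and put $u=y/(t\delta)$. Then $\delta_u/\delta\to1$ and $0\le\rho^2-m(u)\le y\delta/t$. By (8),

$$\Delta=t\delta\,(I+o(1)),\qquad u\delta_u^2=o(t\delta).$$

Thus $h\,du\to e^{-y}dy$, and $\Gamma$ is asymptotically standard normal. The anisotropy of $\Delta$, multiplied by $t$, therefore converges in law to the length of a standard normal vector in $\mathbb R^2$.

#### 5.2.3 Inside the window

Let $t$ converge, and put $u=y/\delta$ and $\Delta=\delta\,(x,z)$. Then $\delta_u/\delta\to1$ and $1-m(u)=\delta(t+y+o(1))$. Hence $\Gamma\to(t+y-x,-z)$, with Jacobian tending to one, and

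$$h\,du\to s^{-1}\big[(x+y)^2-|z|^2\big]\,e^{-xy}\,dy.$$

Multiply by the normal density of $\Gamma$ and integrate over the direction of $z$, which replaces $dz$ by $2\pi s\,ds$. On $0<s<x$, $y>0$, the limiting density is

$$(s^2+2xy+y^2)\,\mathcal E,\qquad \mathcal E=\phi(y+t)\,e^{tx-x^2+s^2/2}.$$

This density is a divergence:

$$(s^2+2xy+y^2)\,\mathcal E=\partial_s(s\mathcal E)-(\partial_x+\partial_y)(y\mathcal E).$$

The anisotropy exceeds $r$ exactly when $s<x\sqrt{1-r^2}$. Only the boundary $s=x\sqrt{1-r^2}$ contributes to the mass of this region. With $a=1+r^2$, the mass is

$$\sqrt{1-r^2}\int_0^\infty\!\!\int_0^\infty(x+y)\,\phi(y+t)\,e^{tx-ax^2/2}\,dx\,dy.$$

The required integrals are

$$\mathcal I=\int_0^\infty e^{tx-ax^2/2}dx=\sqrt{\tfrac{2\pi}{a}}\;e^{t^2/(2a)}\,\Phi\big(\tfrac t{\sqrt a}\big),\qquad \int_0^\infty x\,e^{tx-ax^2/2}dx=\frac{1+t\mathcal I}{a},$$

$$\int_0^\infty\phi(y+t)\,dy=\Phi(-t),\qquad \int_0^\infty y\,\phi(y+t)\,dy=\phi(t)-t\Phi(-t).$$

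Substitution gives (4). The total mass is $H_t(0)=\Phi(-t)+\Phi(t)=1$.

#### 5.2.4 Above the window

Let $t\to-\infty$. Let $u_*$ solve $m(u_*)=1$, and write $\delta_*=\delta_{u_*}$. Since $m(u)\le N/u$, we have $u_*\le N$. On $[0,2N]$ we have $\delta_u\asymp N^{-1/2}$. The identity $\rho^2-1=\int_0^{u_*}\delta_u^2\,du$ then gives $u_*\asymp|t|\sqrt N$, so $u_*\delta_*\to\infty$.

Put $u=u_*+y/\delta_*$ and $\Delta=(x,z)/u_*$. Then $u/u_*\to1$, $\delta_u/\delta_*\to1$ and $\Gamma\to(y,0)$, while

$$h\sim u_*^3\delta_*^4\,s^{-1}e^{-x}.$$

The Jacobian is asymptotic to $\delta_*^{-1}(u_*\delta_*)^{-3}$ and cancels the prefactor. The limiting density of $(x,s,y)$ is therefore $e^{-x}\phi(y)$ on $0<s<x$, $y\in\mathbb R$. It has mass one, and under it $s/x$ is uniform on $[0,1]$. The anisotropy thus exceeds $r$ with limiting probability $\sqrt{1-r^2}$.

#### 5.2.5 Second moments of the two populations

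In the three regimes, set $\ell^2=1/(1-\rho^2)$, $1/\delta$ and $u_*$, respectively. For large $N$ we have $\ell\ge1$.

We have shown that $T/\ell^2$, its inverse, the $\Gamma_\alpha$ and the $u\sigma_\alpha^2$ are all tight. From $\hat R_\alpha=\sigma_\alpha^{-1}V_\alpha T^{1/2}$ we obtain

$$\frac1{n_\alpha}\hat R_\alpha^\top\hat R_\alpha=\frac{T}{1+u\sigma_\alpha^2}+O_P(\ell^2N^{-1/2}). \tag{9}$$

### 5.3 Tuning in the Gaussian network

We now deduce Theorem 1.

#### 5.3.1 The exceptional eigenvalue

In either network, put $X=W-\mathbf 1\mu^\top$ and $P=\sum_\alpha P_\alpha$. Then $X=XP$, so $I-W=(I-X)(I-\mathbf 1\mu^\top)$. With $G=(I-X)^{-1}$ and $U=GS$,

$$R_j=U_j+\sum_\alpha\frac{\epsilon J_\alpha N_\alpha}{1-\lambda_0}\,\bar U_\alpha, \tag{10}$$

where $\bar U_\alpha$ is the mean of $U$ over population $\alpha$. The coefficients are bounded because inhibition dominates.

The projection $PU$ solves $(I-PXP)PU=PS$. In the Gaussian network, $PXP$ has the form $ZD$ in an orthonormal basis of the range of $P$ adapted to the populations. The law of $X$ is invariant under conjugation by orthogonal maps that preserve the populations and fix each $\mathbf 1_\alpha$. Let $O$ be a uniformly random such map, independent of $X$.

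#### 5.3.2 Inputs of unit length

By invariance, replacing $S$ by $OS$ does not change the joint law of the matrices $U^\top P_\alpha U$. By (7), we can realize $OP_\alpha S$ as

$$\hat S_\alpha(\hat S_\alpha^\top\hat S_\alpha)^{-1/2}(S^\top P_\alpha S)^{1/2}=\hat S_\alpha\big(I+O_P(N^{-1/2})\big).$$

With $\hat G=(I-ZD)^{-1}$, the projected response then differs from $\hat R$ by $O_P(N^{-1/2}|\hat G|)$ in norm.

To bound $|\hat G|$, note that for $\lambda>0$,

$$\mathbb E\big[e^{-\lambda|\hat R|^2/2}\mid Z\big]=\det(I+\lambda\hat G^\top\hat G)^{-1}\le\frac{1}{\lambda|\hat G|^2}.$$

Markov's inequality gives $\mathbb P(|\hat R|^2\le\varepsilon|\hat G|^2)\le\sqrt e\,\varepsilon$. Together with (9), this yields

$$|\hat G|=O_P(\ell\sqrt N). \tag{11}$$

Hence (9) also holds, under this coupling, for $U^\top P_\alpha U/n_\alpha$.

Next, let $\mathcal S$ be spanned by the $\mathbf 1_\alpha$ and the restrictions of the columns of $S$ to each population. Let $\Pi$ be its orthogonal projector. By (7), $\mathcal S$ has an orthonormal basis of at most six vectors, with entries $O(N^{-1/2})$.

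The columns of $U$ lie in $G\mathcal S=\ker[(I-\Pi)(I-X)]$. This space has dimension at most six and is independent of $\Pi X$. Therefore

$$|\Pi U-S|=|\Pi XPU|=O_P(N^{-1/2})\,|PU|=O_P(\ell). \tag{12}$$

All rows of $\Pi U-S$ are thus $O_P(\ell N^{-1/2})$, uniformly. The same bound holds for $\bar U_\alpha$ and, by (10), for $R_j-U_j$.

Consequently the matrices $C_\alpha=N_\alpha^{-1}\sum_{j\in\alpha}R_jR_j^\top$ satisfy (9) as well. The bias $\kappa$ then differs from the anisotropy of $T$ by $O_P(N^{-1/2})$. Parts (a)–(c) follow from Sect. 5.2. For the second claim of (a) we use that $tN^{-1/2}\to0$ when $\rho\to1$.

#### 5.3.3 The histogram of preferred orientations

The law of $(I-\Pi)U$ is invariant under orthogonal maps that preserve the populations and fix $\mathcal S$ pointwise. Within each population, its polar frame is therefore uniform in a subspace of codimension three.

Multiplied by $\sqrt{N_\alpha}$, such a frame can be realized as $(I-\Pi)\,\Xi\,(I+o_P(1))$, with $\Xi$ standard Gaussian. The rows of $\Pi\Xi$ are uniformly $O_P(N^{-1/2})$. The law of large numbers and (12) now show that every empirical moment of $U/\ell$ is $O_P(1)$. With Sect. 5.3.2, they also give the following two facts.

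**(M1)** The matrices $C_\alpha/\ell^2$ and their inverses are tight, and $C_{\rm E}/\mathrm{tr}\,C_{\rm E}-C_{\rm I}/\mathrm{tr}\,C_{\rm I}=o_P(1)$.

**(M2)** If $\ell\to\infty$, each empirical moment of $R/\ell$ in population $\alpha$ differs by $o_P(1)$ from the corresponding moment of $\mathcal N(0,C_\alpha/\ell^2)$.

These facts alone imply (d), since $\ell\to\infty$ in cases (b) and (c). Along any subsequence, choose a further one on which all empirical moments converge jointly in law. By Skorokhod's representation we may assume that they converge almost surely. The method of moments shows that the two empirical distributions converge to nondegenerate centered Gaussians with proportional covariances.

The angle $\varphi$ of such a Gaussian, with anisotropy $\kappa$ and major axis $\varphi_0$, has density

$$\frac{\sqrt{1-\kappa^2}}{2\pi\,[1-\kappa\cos2(\varphi-\varphi_0)]}.$$

Setting $\varphi=2\theta$ gives (5). The convergence is uniform over intervals because the limit has no atoms. ∎

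### 5.4 From Gaussian to binary synapses

We prove Theorem 3. Its hypotheses imply $1\le\ell\lesssim N^{1/4}$.

#### 5.4.1 Linear forms of one row

For $a\in\mathbb R^N$ write $\|a\|_p=(N^{-1}\sum_j|a_j|^p)^{1/p}$. A row $w$ of $X$, in either network, satisfies

$$\mathbb P\big(|w\cdot a|>x\|a\|_2\big)\le2(N+1)^2e^{-cx^2} \tag{13}$$

for some $c>0$. This is clear for Gaussian rows. A binary row consists of independent Bernoulli variables conditioned on their two population sums. That event has probability at least $(N+1)^{-2}$, so Hoeffding's inequality gives (13).

The two row laws have equal first and second moments. For fixed $d\ge3$ we claim that

$$\Big|\mathbb E_{\rm bin}\prod_{l=1}^d w\cdot a_l-\mathbb E_{\rm Gauss}\prod_{l=1}^d w\cdot a_l\Big|\lesssim N^{-1/2}\prod_{l=1}^d\|a_l\|_3. \tag{14}$$

By polarization and independence of the populations, it suffices to treat powers of one form with $a=P_\alpha a$.

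We use Höglund's theorem [15]. When a fixed fraction of centered numbers $a_j$ is sampled without replacement, the distribution function of the standardized sum differs from $\Phi$ by $O\big(\sum|a_j|^3/(\sum a_j^2)^{3/2}\big)$, uniformly. In our notation this is $O(N^{-1/2}\|a\|_3^3/\|a\|_2^3)$.

Integrate this bound against $d|x|^{d-1}$ over $|x|\le\|a\|_2\log N$, and use (13) outside that range. Since $\|a\|_2\le\|a\|_3$, Eq. (14) follows.

#### 5.4.2 Removing one row

Let $w$ be row $i$ of $X$. A superscript $0$ marks quantities computed with this row set to zero. If $G$ exists, then $w^\top G=e_i^\top(G-I)$, so $\det(I-X^0)=G_{ii}\det(I-X)$.

If $G^0$ exists, its row $i$ is $e_i^\top$. Put $v=G^0e_i$, so that $v_i=1$. For $w\cdot v\ne1$, the Sherman–Morrison formula gives

$$G=G^0+\frac{v\,w^\top G^0}{1-w\cdot v}. \tag{15}$$

In particular,

$$Ge_i=G_{ii}v,\qquad (G-I)_{ik}=G_{ii}\;w\cdot G^0e_k,\qquad G^0e_k=Ge_k-(G-I)_{ik}\,v. \tag{16}$$

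We first show that in the Gaussian network, with probability tending to one,

$$\max_{i,k}|(G-I)_{ik}|\lesssim N^{-1/4}. \tag{17}$$

We have $G=I+XPG$ and $|PG|=|\hat G|$, and the operator norm of $X$ is $O_P(1)$. So (11) gives $|G|=O_P(\ell\sqrt N)$.

The vector $OPe_k$ is uniform on a sphere of radius at most one, in a space of dimension of order $N$. Gaussian tail bounds give $|GOPe_k|\le N^{-1/2}|G|\log N$ for all $k$, with probability tending to one. Also $G(I-P)=I-P$. By invariance, therefore,

$$\tau:=N^{-1/2}\log N\;\max_k|Ge_k|\lesssim N^{-1/4}$$

with probability tending to one.

Now apply (13), with $x=\log N$, to all the forms $w\cdot G^0e_k$. By (16) we get $|G_{ii}-1|\le\tau$, and $|G_{ik}|\le\tau(|G_{ii}|+|G_{ik}|)$ for $k\neq i$. This proves (17).

#### 5.4.3 A cutoff

Fix an even $p\ge100$ and define $N+2$ vectors $\xi_k$ with weights $\nu_k$:

- For $k\le N$, let $\xi_k=N^{1/4}(G-I)e_k$ and $\nu_k=1/N$.
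- Let $\xi_{N+1}$ and $\xi_{N+2}$ be the columns of $U/\ell$, each with weight one.

Put $\Theta=\sum_k\nu_k\|\xi_k\|_p^p$. By (17) and Sect. 5.3.3, there is a deterministic $L$ with $1\le L\lesssim1$ such that $\mathbb P_{\rm Gauss}(\Theta\le L)\to1$.

Let $F$ be a function of the population-wise empirical moments of $R/\ell$ of order at most $p$. Assume that $|F|\le1$ and that its derivatives up to order five are $\lesssim1$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one below $1$ and to zero above $2$. Define

$$\mathcal F=F\cdot\chi(\Theta/L),$$

with $\mathcal F=0$ if $I-X$ is singular. We will show that

$$\mathbb E_{\rm bin}\mathcal F-\mathbb E_{\rm Gauss}\mathcal F\to0. \tag{18}$$

Let $\mathbf M$ list the corresponding moments of $U/\ell$. By (10), the moments of $R/\ell$ are polynomials in $\mathbf M$ with bounded coefficients. So $\mathcal F$ is a function of $(\mathbf M,\Theta)$ whose derivatives up to order five are $\lesssim1$ wherever $|\mathbf M|\lesssim1$.

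#### 5.4.4 Exchanging one row

We replace the rows one at a time. It suffices to show that, with all other rows fixed arbitrarily, exchanging the law of row $i$ changes $\mathbb E\mathcal F$ by $o(1/N)$, uniformly. Put $\eta=N^{-0.22}$.

*Bounds without the row.* If $\mathcal F$ vanishes for every $w$, there is nothing to prove. Otherwise $\Theta\le2L$ for some $w$. For this $w$, all entries of $G-I$ are bounded by $N^{-1/4}(2LN^2)^{1/p}=o(\eta)$. Hence $G_{ii}\neq0$, the matrix $G^0$ exists, and $|v_j|\le\eta$ for $j\ne i$. In particular,

$$\|v\|_p\le2N^{-1/p},\qquad \|v\|_3\le2\eta.$$

By (15), $\xi_k-\xi_k^0=(\xi_{k,i}-\xi^0_{k,i})\,v$. Here $|\xi_{k,i}|\le N^{1/p}\|\xi_k\|_p$ and $\xi^0_{k,i}=O(1)$. It follows that $\|\xi_k^0\|_p\le3\|\xi_k\|_p+O(1)$. Thus $\Theta^0\lesssim1$ and $|\mathbf M^0|\lesssim1$. These conclusions do not involve $w$.

*Expansion in the row.* For arbitrary $w$, Eq. (15) reads

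$$\xi_k=\xi_k^0+\frac{w\cdot b_k}{1-w\cdot v}\,v.$$

Here $b_k=\xi_k^0+N^{1/4}e_k$ for $k\le N$, and $b_k=\xi_k^0$ otherwise. In both cases $\|b_k\|_3\le1+\|\xi_k^0\|_p$.

Say that a polynomial in $w$ has *size* at most $A$ if it is a sum of terms $c\prod_l(w\cdot a_l)$ with $\sum|c|\prod_l\|a_l\|_3\le A$. Sizes multiply under products. By the binomial theorem, the increment of each coordinate of $(\mathbf M,\Theta)$ from its value at $w=0$ has the form

$$\sum_{d=1}^p\frac{Q_d(w)}{(1-w\cdot v)^d}, \tag{19}$$

with $Q_d$ homogeneous of degree $d$. For $\Theta$,

$$Q_d=\binom pd\sum_k\nu_k\,(w\cdot b_k)^d\;\frac1N\sum_j(\xi^0_{k,j})^{p-d}\,v_j^d.$$

The last average is bounded in absolute value by $\eta^d\|\xi_k^0\|_p^{p-d}+O(1/N)$, where the second term comes from $j=i$. Since $1/N\le\eta^4$, the size of $Q_d$ is

$$O(\eta^d+1/N)\sum_k\nu_k\big(1+\|\xi^0_k\|_p\big)^p\lesssim\eta^{\min(d,4)}.$$

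Hölder's inequality gives the same bound for the coordinates of $\mathbf M$.

*Comparison.* By (13), the $N+3$ forms $w\cdot b_k$ and $w\cdot v$ all satisfy $|w\cdot a|\le\|a\|_3\log N$, except on an event whose probability is smaller than any power of $N$. Outside that event, the increments (19) are $\lesssim\eta$.

Expand the denominators in (19) to third order, and expand $\mathcal F$ to fourth order in the increments. Outside the exceptional event we obtain

$$|\mathcal F-\mathcal Q(w)|\lesssim\eta^5.$$

The polynomial $\mathcal Q$ has bounded degree and is the same for both row laws. Its homogeneous parts of degree at least three have size $\lesssim\eta^3$. The exceptional event contributes negligibly to both expectations, by (13) and the Cauchy–Schwarz inequality.

The parts of $\mathcal Q$ of degree at most two have equal expectations under the two laws. By (14), the total change is therefore

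$$\lesssim\eta^3N^{-1/2}+\eta^5=N^{-1.16}+N^{-1.1}.$$

This is $o(1/N)$, which proves (18).

#### 5.4.5 Transfer of the limit laws

Take $F=1$ in (18). It shows that, with probability tending to one, $I-X$ is invertible in the binary network, and hence so is $I-W$. It also shows that $\chi(\Theta/L)\to1$ in probability, so the cutoff can be dropped from (18).

Approximating indicators by smooth functions now transfers (M1) and (M2), and hence part (d). Where $\mathrm{tr}(R^\top R)/(N\ell^2)$ lies in a compact subset of $(0,\infty)$, $\kappa^2$ is a smooth function of the second moments. This transfers the limits of $\kappa$.

Finally, if $|t|\le N^{o(1)}$, smooth cutoffs of $t^2\kappa^2$ have derivatives $\lesssim1$ there. This transfers the limit of $t\kappa$. ∎

### 5.5 Stability

We prove Corollary 4. The factorization in Sect. 5.3.1 gives, for complex $\zeta$,

$$\det(I-\zeta W)=(1-\zeta\lambda_0)\det(I-\zeta ZD).$$

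Since $\lambda_0<0$, stability is decided by $ZD$.

For case (i) we use [16, Theorem 2.1 and Remark 2.2]. Suppose an $n\times n$ matrix has independent centered entries, with variances of order $1/n$ and $k$-th absolute moments $O(n^{-k/2})$ for every $k$. Let $\varrho$ be the spectral radius of its matrix of variances. Then, for each $\varepsilon>0$, its spectral radius is at most $\sqrt\varrho+n^{-1/2+\varepsilon}$ with probability tending to one.

Here $\varrho=\rho^2$ and $1-\rho\asymp N^{\beta-1/2}$. Choosing $\varepsilon<\beta$ gives stability.

For $f=0$ we have $ZD=\rho Z/\sqrt n$. By [17, Theorem 1], first obtained for real matrices in [18], the largest real part of an eigenvalue of $Z/\sqrt n$ is

$$1+(1+o_P(1))\sqrt{\frac{\log n}{8n}}.$$

On the other hand, $1/\rho=1+(1+o(1))\,t/(2\sqrt n)$. Comparing the two expressions gives the threshold $c=1/2$.

In both cases the law of $t\kappa$ is that of Theorem 1(a). ∎

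## References

1. Li B, Peterson MR, Freeman RD (2003) Oblique effect: a neural basis in the visual cortex. J Neurophysiol 90: 204–217.
2. Hansel D, van Vreeswijk C (2012) The mechanism of orientation selectivity in primary visual cortex without a functional map. J Neurosci 32: 4049–4064.
3. Sadeh S, Cardanobile S, Rotter S (2014) Mean-field analysis of orientation selectivity in inhibition-dominated networks of spiking neurons. arXiv:1401.4668.
4. Sadeh S, Rotter S (2014) Distribution of orientation selectivity in recurrent networks of spiking neurons with different random topologies. arXiv:1406.0139.
5. Hu Y, Sompolinsky H (2022) The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics. PLoS Comput Biol 18: e1010327.
6. Feng P (2026) Covariance spectra of random linear systems near instability. arXiv:2610.34920.
7. Dahmen D, Grün S, Diesmann M, Helias M (2019) Second type of criticality in the brain uncovers rich multiple-neuron dynamics. Proc Natl Acad Sci USA 116: 13051–13060.
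8. Bousseyroux P, Bouchaud JP, Potters M (2024) Distribution of the diagonal entries of the resolvent of a complex Ginibre matrix. arXiv:2411.19266.
9. Fyodorov YV (2018) On statistics of bi-orthogonal eigenvectors in real and complex Ginibre ensembles: combining partial Schur decomposition with supersymmetry. arXiv:1710.04699.
10. Tao T, Vu V (2010) Random matrices: the distribution of the smallest singular values. Geom Funct Anal 20: 260–297.
11. Cipolloni G, Erdős L, Schröder D (2021) Edge universality for non-Hermitian random matrices. arXiv:1908.00969.
12. He Y (2023) Edge universality of sparse Erdős–Rényi digraphs. arXiv:2304.04723.
13. Tao T, Vu V (2011) Random matrices: universality of local eigenvalue statistics. Acta Math 206: 127–204.
14. Muirhead RJ (1982) Aspects of Multivariate Statistical Theory. Wiley.
15. Höglund T (1978) Sampling from a finite population. A remainder term estimate. Scand J Statist 5: 69–71.
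16. Alt J, Erdős L, Krüger T (2021) Spectral radius of random matrices with independent entries. Probab Math Phys 2: 221–280. arXiv:1907.13631.
17. Cipolloni G, Erdős L, Schröder D, Xu Y (2022) Directional extremal statistics for Ginibre eigenvalues. arXiv:2206.04443.
18. Akemann G, Phillips MJ (2014) The interpolating Airy kernels for the β=1 and β=4 elliptic Ginibre ensembles. J Stat Phys 155: 421–465.
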